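# A SHORT PROOF OF METASTABILITY FOR THE EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of N. Pischke's rate of metastability for Korpelevich's extragradient algorithm. The setting is that of the original result: a solvable variational inequality in $\mathbb{R}^d$ with a monotone $L$-Lipschitz operator, a feasible starting point and a step size $0<\alpha<1/L$. The main step is to shift the operator by a constant vector, so that Korpelevich's inequality is needed only at exact solutions. The resulting rate is at most the original one and requires no bound on the values of the operator. We also recover the rate of convergence that holds when a modulus of regularity is given.

**Keywords:** Extragradient algorithm; metastability; Fejér monotonicity; variational inequalities

**MSC2020 Classification:** 47J25, 49J40, 47H05, 03F10

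## 1. Introduction

Let $C\subseteq\mathbb{R}^d$ be nonempty, closed and convex, with Euclidean projection $P_C$. Let $T:\mathbb{R}^d\to\mathbb{R}^d$ be monotone and $L$-Lipschitz on $C$, that is,

$$\langle Tx-Ty,x-y\rangle\ge 0\quad\text{and}\quad\|Tx-Ty\|\le L\|x-y\|\qquad(x,y\in C).$$

The associated variational inequality has the solution set

$$\mathrm{VIP}(T,C):=\{z\in C\mid \langle Tz,v-z\rangle\ge 0\text{ for all }v\in C\}.$$

From a starting point $u^0\in C$ and a step size $0<\alpha<1/L$, the extragradient algorithm generates

$$\overline u^k=P_C(u^k-\alpha Tu^k),\qquad u^{k+1}=P_C(u^k-\alpha T\overline u^k).$$

Korpelevich [8] proved that $(u^k)$ converges to a solution whenever one exists. We measure the quality of a point by its residual

$$\varphi(u):=\|u-P_C(u-\alpha Tu)\|.$$

Iterations of this kind need not have a computable rate of convergence (see [10, 11]). One therefore asks for a *rate of metastability* in the sense of Tao [13]. Given a tolerance and a function $g:\mathbb{N}\to\mathbb{N}$, such a rate bounds an index $N$ for which the sequence varies by at most that tolerance on $[N;N+g(N)]:=\{N,\dots,N+g(N)\}$.

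Pischke obtained such a rate by proof mining. We state his theorem with the auxiliary definitions unfolded. We write $\hat g(k):=\max_{i\le k}g(i)$, and $f^{(p)}$ denotes the $p$-th iterate of $f$.

**Theorem 1** ([11, Theorem 12]). *Let $T$ be monotone and $L$-Lipschitz on $C$, let $0<\alpha<1/L$ and $u^0\in C$, and let $B\ge\|u^0-u^*\|$ for some $u^*\in\mathrm{VIP}(T,C)$. Let $D\ge\|T0\|$, and let the positive integer $M$ bound all $\|u^k\|$ and $\|\overline u^k\|$. For $n\in\mathbb{N}$ and $g:\mathbb{N}\to\mathbb{N}$, put*

$$\begin{aligned}
n_0&:=\max\left\{n,\left\lceil\frac{\lceil(2+\alpha L)(2n+2)\rceil-2}{2}\right\rceil\right\},\\
\Theta(k)&:=\max\left\{2n_0+2,\ \left\lceil 2\big(8(n_0+1)^2+2\big)\,\hat g(k)\,\big(1+\alpha(LM+D)+2M\big)\right\rceil\right\},\\
H(k)&:=\left\lceil\frac{B^2\,\Theta(k)^2}{1-\alpha^2L^2}\right\rceil,\qquad
P:=\left\lceil 2\left\lceil\sqrt{8(n+1)^2+1}\right\rceil\sqrt d\,M\right\rceil^d .
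\end{aligned}$$

*Then $(u^k)$ is Cauchy, and there is an $N\le\Psi(n,g):=H^{(P)}(0)$ such that*

$$\|u^i-u^j\|\le\frac1{n+1}\quad\text{and}\quad\varphi(u^i)\le\frac1{n+1}\qquad\text{for all }i,j\in[N;N+g(N)].$$

In the notation of [11], $\Theta(k)=\chi^M_{n_0,g}(k,8(n_0+1)^2)+1$, and the second conclusion reads $u^i\in AF_n$. The usual convention $u^0\in C$ is tacit in [11], where it is used in the proofs of Lemmas 4 and 10.

The only earlier proof that we know of is the one in [11]. It introduces a second kind of approximate solution, for which the variational inequality holds up to an error on a bounded part of $C$. It carries this error through Korpelevich's calculation and then converts small residuals into approximate solutions of that kind. The results are expressed as moduli, to which the general theorem of Kohlenbach, Leuştean and Nicolae [5, Theorem 5.3] is applied. For later extensions of this general theory, see [2, 7, 12].

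Our proof uses instead the inequality

$$\|u^{k+1}-x\|\le\|u^k-x\|+6\varphi(x)\qquad\text{for every }x\in C.\tag{1}$$

It holds because the point $P_C(x-\alpha Tx)$ becomes an exact solution once $\alpha T$ is shifted by a vector of norm at most $2\varphi(x)$. No error has to be carried through Korpelevich's calculation. The second kind of approximate solution, the conversion and the bound on the values of $T$ all drop out. One use of the pigeonhole principle then gives both conclusions of Theorem 1 together. The only outside fact needed is the characterization of $P_C$.

Apart from (1), which we have not seen elsewhere, the ingredients are known. Lemmas 2 and 3 come from Korpelevich's proof, and Lemma 5 is the standard Lipschitz continuity of the residual (cf. [11, Lemma 7]). The shift vector is the familiar residual vector of Tseng's splitting method [14]; see also Monteiro and Svaiter [9]. The pigeonhole argument is the one underlying [5, Theorem 5.1 and Example 2.8]. Everything we use from these sources is proved below.

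## 2. Preliminary estimates

For $p\in C$, the projection is characterized by [1, Theorem 3.16]

$$p=P_Cy\iff\langle y-p,v-p\rangle\le0\text{ for all }v\in C.\tag{2}$$

In particular, the zeros of $\varphi$ are exactly the points of $\mathrm{VIP}(T,C)$. Adding two instances of (2) shows that $P_Cy-P_Cy'$ and $(I-P_C)y-(I-P_C)y'$ have a nonnegative inner product. Since their sum is $y-y'$, both $P_C$ and $I-P_C$ are nonexpansive.

Write $A:=\alpha T$ and $\lambda:=\alpha L<1$, and put

$$\overline u:=P_C(u-Au),\qquad Su:=P_C(u-A\overline u).$$

Thus $\varphi(u)=\|u-\overline u\|$ and $u^{k+1}=Su^k$. The first lemma applies to every $A$ that is monotone and $\lambda$-Lipschitz on $C$.

**Lemma 2** ([8]). *If $u\in C$ and $z=P_C(z-Az)$, then*

$$\|Su-z\|^2+(1-\lambda^2)\varphi(u)^2\le\|u-z\|^2.$$

*Proof.* Let $w:=Su$. By (2) and monotonicity,

$$\begin{aligned}
\langle u-A\overline u-w,\ z-w\rangle&\le0,\\
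\langle u-Au-\overline u,\ w-\overline u\rangle&\le0,\\
\langle A\overline u,\ z-\overline u\rangle\le\langle Az,\ z-\overline u\rangle&\le0.
\end{aligned}$$

Adding these gives

$$\langle u-w,z-w\rangle+\langle u-\overline u,w-\overline u\rangle\le\langle Au-A\overline u,w-\overline u\rangle.$$

Now use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. Twice the left side equals $\|w-z\|^2-\|u-z\|^2+\varphi(u)^2+\|w-\overline u\|^2$, and twice the right side is at most $\lambda^2\varphi(u)^2+\|w-\overline u\|^2$. □

**Lemma 3.** *Let $u^*\in\mathrm{VIP}(T,C)$ and $B\ge\|u^0-u^*\|$. Then $\varphi(u^k)\to0$, and for every $t>0$ there is a $k\le\lceil B^2t^2/(1-\lambda^2)\rceil$ with $\varphi(u^k)<1/t$.*

*Proof.* Summing Lemma 2 with $z=u^*$ gives $\sum_{k\ge0}\varphi(u^k)^2\le B^2/(1-\lambda^2)$. In particular, at most $B^2t^2/(1-\lambda^2)$ indices $k\ge 0$ satisfy $\varphi(u^k)\ge1/t$. □

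We now prove (1).

**Lemma 4.** *For all $u,x\in C$, we have $\|Su-x\|\le\|u-x\|+6\varphi(x)$.*

*Proof.* Put

$$e:=(x-Ax)-(\overline x-A\overline x),\qquad\text{so that}\quad\|e\|\le2\varphi(x).$$

The operator $A'y:=Ay-e$ is again monotone and $\lambda$-Lipschitz on $C$, and

$$P_C(\overline x-A'\overline x)=P_C(x-Ax)=\overline x.$$

The extragradient step from $u$ for $A'$ consists of $v:=P_C(u-Au+e)$ and $w:=P_C(u-Av+e)$. Lemma 2, applied to $A'$ and $z=\overline x$, gives $\|w-\overline x\|\le\|u-\overline x\|$. As $P_C$ is nonexpansive, $\|v-\overline u\|\le\|e\|$, and therefore $\|w-Su\|\le\|Av-A\overline u\|+\|e\|\le2\|e\|$. Hence

$$\|Su-\overline x\|\le\|u-\overline x\|+4\varphi(x).$$

Replacing $\overline x$ by $x$ changes each of the two norms by at most $\varphi(x)$. □

**Lemma 5.** *For all $u,x\in C$, we have $\varphi(u)\le\varphi(x)+2\|u-x\|$.*

*Proof.* Let $v:=P_C(u-Ax)$, so that $\|v-\overline u\|\le\|Au-Ax\|\le\|u-x\|$. The vector

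$$(u-v)-(x-\overline x)=(I-P_C)(u-Ax)-(I-P_C)(x-Ax)$$

also has norm at most $\|u-x\|$. Thus $\varphi(u)\le\|u-v\|+\|v-\overline u\|\le\varphi(x)+2\|u-x\|$. □

## 3. Quantitative convergence of the extragradient algorithm

### 3.1. Metastability

By (1), an iterate that is close to a point with a very small residual stays close to it for a long time. The pigeonhole principle supplies such a pair of points.

**Theorem 6.** *Let $T$ be monotone and $L$-Lipschitz on $C$, let $0<\alpha<1/L$ and $u^0\in C$, and let $B\ge\|u^0-u^*\|$ for some $u^*\in\mathrm{VIP}(T,C)$. Let $R>0$ be the radius of a closed ball containing all $u^k$. For $n\in\mathbb{N}$ and $g:\mathbb{N}\to\mathbb{N}$, put*

$$\theta(k):=4(n+1)\big(12\hat g(k)+1\big),\qquad h(k):=\left\lceil\frac{B^2\,\theta(k)^2}{1-\alpha^2L^2}\right\rceil,\qquad Q:=\left\lceil\tfrac{16}{3}(n+1)\sqrt d\,R\right\rceil^d.$$

*Then there is an $N\le h^{(Q)}(0)$ such that*

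$$\|u^i-u^j\|<\frac1{n+1}\quad\text{and}\quad\varphi(u^i)<\frac1{n+1}\qquad\text{for all }i,j\in[N;N+g(N)].$$

*Moreover, $(u^k)$ converges to a point of $\mathrm{VIP}(T,C)$.*

*Proof.* Let $\varepsilon:=1/(n+1)$ and $b_q:=h^{(q)}(0)$. Since $h$ is nondecreasing, $0=b_0\le b_1\le\cdots$. Put $k_0:=0$, and for $1\le q\le Q$ use Lemma 3 to choose

$$k_q\le b_q\quad\text{with}\quad\varphi(u^{k_q})<\frac1{\theta(b_{q-1})}.$$

The iterates lie in a cube of side $2R$, which splits into $Q$ equal cubes of diameter at most $3\varepsilon/8$. So there are $0\le p<q\le Q$ with $\|u^{k_p}-u^{k_q}\|\le3\varepsilon/8$. Set $N:=k_p$ and $x:=u^{k_q}$. Then $N\le b_{q-1}\le b_Q$, whence $g(N)\le\hat g(b_{q-1})$ and

$$(12g(N)+1)\varphi(x)<\varepsilon/4.$$

For every $i\in[N;N+g(N)]$, applying Lemma 4 a total of $i-N$ times gives

$$\|u^i-x\|\le r:=\tfrac38\varepsilon+6g(N)\varphi(x).$$

For $i,j$ in this interval, the triangle inequality and Lemma 5 show that both $\|u^i-u^j\|$ and $\varphi(u^i)$ are at most

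$$2r+\varphi(x)=\tfrac34\varepsilon+(12g(N)+1)\varphi(x)<\varepsilon.$$

If $(u^k)$ were not Cauchy, there would be an $n$ such that every $N$ admits $i,j\ge N$ with $\|u^i-u^j\|\ge1/(n+1)$. Setting $g(N):=\max\{i,j\}$ would contradict what we have just shown. So $(u^k)$ has a limit $z\in C$, and $\varphi(z)\le\varphi(u^k)+2\|z-u^k\|\to0$ by Lemmas 5 and 3. □

It remains to compare the two bounds.

*Proof of Theorem 1.* Apply Theorem 6 with $R=M$. Since $16/3<2\sqrt8$, we have $Q\le P$. Since $n_0+1\ge2(n+1)$, we have

$$\Theta(k)\ge(n+1)\max\{4,\ 64\hat g(k)\}\ge\theta(k).$$

The last step is an equality if $\hat g(k)=0$, and otherwise follows from $\theta(k)\le52(n+1)\hat g(k)$. Thus $h\le H$. As $h$ is nondecreasing,

$$h^{(Q)}(0)\le h^{(P)}(0)\le H^{(P)}(0)=\Psi(n,g).\qquad\square$$

By Lemma 2, all iterates lie within distance $B$ of $u^*$, so any positive $R\ge B$ is also admissible in Theorem 6. This gives a rate that depends, apart from $n$ and $g$, only on $d$, $B$ and the product $\alpha L$.

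The map $S$ need not be nonexpansive [4, Theorem 3.2], and Lemma 4 serves as a substitute for that property. Since $\|Sx-\overline x\|\le\lambda\varphi(x)$, we have $(1-\lambda)\varphi(x)\le\|x-Sx\|$, and hence

$$\|x-Su\|\le\frac{6}{1-\lambda}\|x-Sx\|+\|x-u\|\qquad(u,x\in C).$$

This is condition (E) of García-Falset, Llorens-Fuster and Suzuki [3]. Metastability for iterations of mappings with that property is also studied in [5].

### 3.2. Convergence under a regularity assumption

The second result of [11] needs only Lemmas 2 and 3. For completeness we include the argument, which is that of Kohlenbach, López-Acedo and Nicolae [6, Theorem 4.1].

**Theorem 7.** *Let $T,\alpha,u^0,u^*$ and $B$ be as in Theorem 6. Suppose that $\rho:(0,\infty)\to(0,\infty)$ is a modulus of regularity, in the sense that for all $\varepsilon>0$ and all $x\in C$ with $\|x-u^*\|\le B$,*

$$\varphi(x)<\rho(\varepsilon)\quad\text{implies}\quad\mathrm{dist}(x,\mathrm{VIP}(T,C))<\varepsilon.$$

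*Then, for every $\varepsilon>0$,*

$$\|u^i-u^j\|<\varepsilon\qquad\text{for all }i,j\ge K:=\left\lceil\frac{B^2}{(1-\alpha^2L^2)\,\rho(\varepsilon/2)^2}\right\rceil.$$

*Proof.* By Lemma 3, there is a $k\le K$ with $\varphi(u^k)<\rho(\varepsilon/2)$. Since $\|u^k-u^*\|\le B$, some $z\in\mathrm{VIP}(T,C)$ satisfies $\|u^k-z\|<\varepsilon/2$. Lemma 2 gives $\|u^i-z\|<\varepsilon/2$ for all $i\ge k$, and the claim follows. □

This contains [11, Theorem 14], whose rate has $4B^2$ in place of $B^2$.

## References

[1] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, Cham, 2017.

[2] A. Freund and N. Pischke. Effective rates for continuous-time quasi-Fejér monotone dynamical systems. arXiv:2603.23708, 2026.

[3] J. García-Falset, E. Llorens-Fuster, and T. Suzuki. Fixed point theory for a class of generalized nonexpansive mappings. *Journal of Mathematical Analysis and Applications*, 375:185–195, 2011.

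[4] E. Gorbunov, N. Loizou, and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In *Proceedings of AISTATS 2022*, PMLR 151:366–402, 2022.

[5] U. Kohlenbach, L. Leuştean, and A. Nicolae. Quantitative results on Fejér monotone sequences. *Communications in Contemporary Mathematics*, 20(2), 2018.

[6] U. Kohlenbach, G. López-Acedo, and A. Nicolae. Moduli of regularity and rates of convergence for Fejér monotone sequences. *Israel Journal of Mathematics*, 232:261–297, 2019.

[7] U. Kohlenbach and P. Pinto. Fejér monotone sequences revisited. arXiv:2310.06528, 2023.

[8] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i matematicheskie metody*, 12(4):747–756, 1976.

[9] R.D.C. Monteiro and B.F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20(6):2755–2787, 2010.

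[10] E. Neumann. Computational problems in metric fixed point theory and their Weihrauch degrees. *Logical Methods in Computer Science*, 11(4), 2015.

[11] N. Pischke. On Korpelevich's extragradient algorithm. Manuscript, June 7, 2023.

[12] N. Pischke. Generalized Fejér monotone sequences and their finitary content. arXiv:2312.01852, 2023.

[13] T. Tao. Soft analysis, hard analysis, and the finite convergence principle. In *Structure and Randomness: Pages from Year One of a Mathematical Blog*. American Mathematical Society, Providence, RI, 2008.

[14] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2):431–446, 2000.
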